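\documentclass[fleqn,12pt,letterpaper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\mcle}{\hat{\theta}_{\mathrm{MCLE}}}
\newcommand{\rcle}{\hat{\theta}_{\mathrm{RCLE}}}
\numberwithin{equation}{section}

\begin{document}

\title{How long is long enough?\\ Efficient composite likelihood under long memory}
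\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bennedsen, Christensen, and Christensen showed that composite likelihood estimation of a stationary Gaussian process with fixed tuples loses the $\sqrt{n}$ rate when the autocovariances decay like $h^{-\beta}$ with $\beta \leq 1/2$. We find the limit law of their estimator for sliding windows of any diverging length $q \leq n$, with known or estimated mean. For $\beta<1/2$, it passes from a Rosenblatt law to the efficient normal law at $q \asymp (n^{1/2-\beta}\log n)^{1/(1-\beta)}$, and at the threshold it is a convolution of the two. No other choice of tuples and weights lowers this exponent. We then show that the threshold disappears if the level of each window is removed. The resulting estimator is efficient however slowly $q$ grows, and a version of it needs $O(n)$ operations. The results cover the fractional Ornstein--Uhlenbeck process and the Cauchy class at all degrees of roughness and memory.

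\bigskip \noindent \textbf{JEL Classification}: C13; C22; C58.

\medskip \noindent \textbf{Keywords}: Composite likelihood; efficiency; long memory; restricted likelihood; Rosenblatt distribution; stochastic volatility.
\end{abstract}

\section{Introduction}

Log-volatility is often modeled as a stationary Gaussian process that is rough, strongly persistent, or both \citep{comte-renault, gatheral, blp}. The statistical benchmark for such models is the maximum likelihood estimator (MLE). It is $\sqrt{n}$-consistent, asymptotically normal, and efficient at every degree of memory \citep{dahlhaus, lrr, tyz}. With millions of intraday observations, however, the likelihood is expensive to compute.

\citet{bcc}, henceforth BCC, therefore maximize a product of the densities of short tuples of observations. Their criterion costs $O(n)$ operations. Their main theorem describes the maximum composite likelihood estimator (MCLE) for a fixed collection of tuples, when the autocovariance function (ACF) is integrable or decays like $h^{-\beta}$ times a slowly varying function. For $\beta>1/2$, the limit is normal with a sandwich covariance matrix. For $\beta = 1/2$, the rate deteriorates by a slowly varying factor. For $\beta<1/2$, the rate is essentially $n^{\beta}$, and the limit is a Rosenblatt variable times a fixed vector. The last case is the empirically relevant one, since all their estimates of $\beta$ lie between $0.08$ and $0.27$. BCC regard these losses as the cost of avoiding the full likelihood.

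In this paper, we determine how long the tuples must be for the losses to vanish, and we show how to avoid them at linear cost. There are three results.

First, we derive the limit law of the MCLE based on windows of $q$ consecutive observations, for every sequence $q = q_n \to \infty$ with $q \leq n$. This fills the range between the theorem of BCC (bounded $q$) and the theory of the MLE ($q=n$). If the ACF is asymptotic to a multiple of $h^{-\beta}$, the MCLE is efficient if and only if $\min(q,n-q) = o(n)$ and $q/q_n^{*} \to \infty$, where
\begin{equation} \label{eq:threshold}
q_n^{*} = \begin{cases} 1, & \beta > 1/2, \\ (\log n)(\log\log n)^{2}, & \beta = 1/2, \\ \big(n^{1/2-\beta}\log n\big)^{1/(1-\beta)}, & \beta < 1/2. \end{cases}
\end{equation}
We also obtain the exact rate and limit below and at the threshold. Slowly varying factors and an estimated mean are allowed.

Second, we show that the exponent in \eqref{eq:threshold} cannot be lowered by a better design. We prove a finite-sample lower bound for every weighted product of marginal densities of dimension at most $q$. For bounded $q$, it says that the slow rate of BCC persists under any weights, any lags, and any number of tuples.

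Third, we show that the threshold is caused by a single coordinate of each window, namely its level. If the density of a window is replaced by that of its contrasts, the estimator is efficient whenever $q \to \infty$ and $q = o(n)$. This holds at every degree of memory and does not involve the mean. Because very short windows suffice, the data can be summarized in one pass of $O(n)$ operations, after which each evaluation of the criterion has polylogarithmic cost. The three regimes of BCC are thus replaced by one efficient normal limit, at the same order of cost.

Apart from BCC, the closest paper is \citet{davis-yau}, who found the failure of asymptotic normality for pairwise likelihood. Both are closely tied to the limit theory for sample autocovariances in \citet{hosking}. He also showed that differences of sample autocovariances keep the $\sqrt{n}$ rate, and BCC mention differencing as an option that they do not pursue. Removing the level is therefore an old idea. Likelihoods of contrasts go back to \citet{patterson-thompson} and \citet{harville}, and composite versions appear in \citet{curriero-lele} and \citet{stein}. Block likelihoods are studied by \citet{caragea-smith}. For ARFIMA models, \citet{chan-palma} give a polynomial growth rate of the truncation lag that suffices for efficiency of a truncated state space likelihood. Among other fast methods, the Whittle estimator \citep{fox-taqqu} is efficient and takes $O(n\log n)$ operations, while the wavelet estimator of \citet{mrt} takes $O(n)$ operations and is semiparametric. To our knowledge, the sharp threshold, the lower bound, and efficiency with arbitrarily slowly growing windows under long memory are new.

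Our regularity conditions are placed on the spectral density and are not implied by the time-domain conditions of BCC. We verify them for both of their models. The paper is theoretical and contains no simulations.

Section \ref{sec:theory} defines the estimators and states the results. Section \ref{sec:models} treats the two volatility models, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Theoretical framework} \label{sec:theory}

\subsection{Stationary Gaussian processes}

We observe $Y_t = \mu + X_t$ for $t = 1,\dots,n$, where $(X_t)_{t\in\mathbb{Z}}$ is a centered stationary Gaussian sequence. For a continuous-time process, $t$ counts multiples of a fixed sampling gap $\Delta$. An integral without a differential is taken with respect to $\mathrm{d}\lambda/(2\pi)$ on $[-\pi,\pi]$. The ACF is $\gamma_h(\theta) = \int e^{\ii h\lambda}f_\theta(\lambda)$, where $f_\theta$ is even. The parameter space $\Theta\subset\R^p$ is compact and convex, and the true value $\theta_0$ is an interior point. Quantities written without $\theta$ are evaluated at $\theta_0$. We write $\partial^j$ for any partial derivative of order $j$ in $\theta$, and $\Lambda(\lambda) = \log(2\pi/|\lambda|)$.

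\begin{assumption} \label{ass:regular}
The map $\theta\mapsto f_\theta(\lambda)$ is three times continuously differentiable for $\lambda\neq0$. There are $C<\infty$ and $a\in(0,1)$ such that, for all $\theta\in\Theta$, $0<\lambda\leq\xi\leq\pi$, and $j\leq3$,
\begin{equation*}
C^{-1}\leq f_\theta(\pi)\leq C, \qquad C^{-1}\leq\frac{f_\theta(\lambda)}{f_\theta(\xi)}\leq C\Big(\frac{\xi}{\lambda}\Big)^{a}, \qquad |\partial^jf_\theta(\lambda)|\leq C\Lambda(\lambda)^jf_\theta(\lambda).
\end{equation*}
\end{assumption}

The spectral density is thus bounded away from zero and may have a pole at the origin. No smoothness in $\lambda$ is needed, and $\Theta$ may contain both short and long memory. Put $\ell = \nabla_\theta\log f_\theta|_{\theta=\theta_0}$.

\begin{assumption} \label{ass:ident}
For $\theta\neq\theta_0$, the densities $f_\theta$ and $f$ differ on a set of positive measure. The Fisher information $I = \frac12\int\ell\ell^{\top}$ is nonsingular.
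\end{assumption}

We call an estimator $\hat\theta$ \emph{efficient} if $\sqrt{n}(\hat\theta-\theta_0)\tod N(0,I^{-1})$. The next condition describes strong memory and is imposed only where stated.

\begin{assumption} \label{ass:memory}
There are $\beta\in(0,1/2]$, a vector $b\neq0$, and a positive continuous slowly varying function $L_\infty$ on $[1,\infty)$ such that, with $g(x) = x^{-\beta}L_\infty(x)$,
\begin{equation*}
\gamma_h\sim g(h), \qquad f(\lambda)\sim2\Gamma(1-\beta)\sin(\pi\beta/2)\frac{g(1/\lambda)}{\lambda}, \qquad \frac{\ell(\lambda)}{\log\lambda}\to b,
\end{equation*}
as $h\to\infty$ and $\lambda\downarrow0$.
\end{assumption}

The first two relations are the usual definitions of long memory in the time and frequency domains. The third expresses that the memory exponent is unknown. In the examples, $b$ is the gradient of $\beta$ with respect to $\theta$.

\subsection{Composite likelihood}

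Let $2\leq q\leq n$ and $N = n-q+1$. The $i$th window is $\mathbf{y}_i = (Y_i,\dots,Y_{i+q-1})^{\top}$, with covariance matrix $\Sigma_q(\theta)$. Let $\iota$ be a vector of ones and $\phi(\cdot\,;m,\Sigma)$ the normal density. The composite log-likelihood of BCC for the tuple $(0,1,\dots,q-1)$ is
\begin{equation*}
cl(\theta,\mu) = \sum_{i=1}^N\log\phi\big(\mathbf{y}_i;\mu\iota,\Sigma_q(\theta)\big).
\end{equation*}
We set $\delta=0$ if $\mu$ is fixed at its true value, and $\delta=1$ if $cl$ is also maximized over $\mu\in\R$. In either case, $cl(\theta)$ is the resulting function of $\theta$, and $\mcle$ is any measurable maximizer over $\Theta$. For $q=n$, it is the MLE.

Let $D$ be the $(q-1)\times q$ first-difference matrix and $\Omega_\theta = D\Sigma_q(\theta)D^{\top}$. The \emph{restricted} composite log-likelihood is
\begin{equation} \label{eq:rcl}
rcl(\theta) = -\frac N2\Big\{\log\det\Omega_\theta+\tr\big(\Omega_\theta^{-1}\hat\Omega\big)\Big\}, \qquad \hat\Omega = \frac1N\sum_{i=1}^N(D\mathbf{y}_i)(D\mathbf{y}_i)^{\top}.
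\end{equation}
Up to a constant, it is the sum of the log-densities of the vectors $D\mathbf{y}_i$, and it is free of $\mu$. Its maximizer is denoted $\rcle$.

The two criteria differ by the log-densities of the generalized least squares means of the windows. Each such mean has variance $1/J_q$, where
\begin{equation*}
J_q(\theta) = \iota^{\top}\Sigma_q^{-1}(\theta)\iota. \qquad\text{We put}\qquad \Psi_q = \nabla J_q(\theta_0).
\end{equation*}
The vector $\Psi_q$ is the one that multiplies the Rosenblatt variable in Theorem 2.2 of BCC.

\subsection{Asymptotic theory}

We begin with the growth of $\Psi_q$. Let $\mathrm{B}$ be the beta function and
\begin{equation*}
c_\beta = \pi^{-1}\cos(\pi\beta/2)\,\mathrm{B}\Big(\frac{1+\beta}2,\frac{1+\beta}2\Big).
\end{equation*}

\begin{lemma} \label{lem:blue}
Under Assumptions \ref{ass:regular} and \ref{ass:memory}, $g(q)J_q\to c_\beta$ and $g(q)\Psi_q/\log q\to c_\beta b$ as $q\to\infty$.
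\end{lemma}

For power-law spectra, the first limit is due to \citet{adenstedt}; see \citet{ginovyan} for a survey. A window carries information of order $q$. The lemma therefore suggests that the weight of the Rosenblatt term decays like $q^{\beta-1}\log q$. Before making this precise, we record consistency.

\begin{theorem} \label{thm:lln}
Let Assumptions \ref{ass:regular}--\ref{ass:ident} hold, and let $q\to\infty$ with $q\leq n$. Then $\mcle\toP\theta_0$ and $-(Nq)^{-1}\nabla^2cl(\mcle)\toP I$. The same holds for $\rcle$ and $rcl$.
\end{theorem}

Under Assumption \ref{ass:memory}, let $L_\gamma(n) = \sum_{h=0}^n\gamma_h^2$ and define
\begin{equation} \label{eq:omega}
u_n = \begin{cases} g(n), & \beta<1/2, \\ 2\sqrt{L_\gamma(n)/n}, & \beta=1/2, \end{cases} \qquad\qquad \omega_n = \frac{c_\beta\sqrt{n}\,u_n\log q}{2q\,g(q)}.
\end{equation}
For $\beta<1/2$, let $\mathcal{K}$ be the operator on $L^2[0,1]$ with kernel $|x-y|^{-\beta}$. Let $\mathcal{P}_0$ be the identity and $\mathcal{P}_1$ the projection onto functions with mean zero. With $e_1,e_2,\dots$ the eigenvalues of $\mathcal{P}_\delta\mathcal{K}\mathcal{P}_\delta$ and $\zeta_1,\zeta_2,\dots$ independent standard normal, put
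\begin{equation*}
\mathcal{R} = \sum_{j\geq1}e_j(\zeta_j^2-1)-\frac{2\delta}{(1-\beta)(2-\beta)}.
\end{equation*}
For $\delta=0$, this is a multiple of a standard Rosenblatt variable. For $\beta=1/2$, let $\mathcal{R}$ be standard normal.

\begin{theorem} \label{thm:main}
Let Assumptions \ref{ass:regular}--\ref{ass:ident} hold and $\delta\in\{0,1\}$. Let $q\to\infty$ with $q\leq n$ and $\min(q,N)/n\to s\in[0,1/2]$.
\begin{enumerate}
\item If $\sum_h|\gamma_h|^r<\infty$ for some $r\in[1,2)$, or if Assumption \ref{ass:memory} holds and $\omega_n\to0$, then
\begin{equation*}
\sqrt{n}\big(\mcle-\theta_0\big)\tod N\big(0,\Upsilon(s)I^{-1}\big), \qquad \Upsilon(s) = \frac{3-4s}{3(1-s)^2}.
\end{equation*}
\item If Assumption \ref{ass:memory} holds and $\omega_n\to\omega\in(0,\infty)$, then
\begin{equation*}
\sqrt{n}\big(\mcle-\theta_0\big)\tod I^{-1}\big(Z-\omega\,b\,\mathcal{R}\big),
\end{equation*}
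where $Z\sim N(0,I)$ is independent of $\mathcal{R}$.
\item If Assumption \ref{ass:memory} holds and $\omega_n\to\infty$, then
\begin{equation*}
\frac{\sqrt{n}}{\omega_n}\big(\mcle-\theta_0\big)\tod-I^{-1}b\,\mathcal{R}.
\end{equation*}
\end{enumerate}
\end{theorem}

We have $\Upsilon(0)=1$ and $1<\Upsilon(s)\leq4/3$ for $s\in(0,1/2]$. This inflation arises because observations near the ends of the sample belong to fewer windows. By passing to subsequences, we see that under Assumption \ref{ass:memory} and $q \to \infty$, the MCLE is efficient if and only if $\omega_n\to0$ and $\min(q,N) = o(n)$. It is $\sqrt{n}$-consistent if and only if $\omega_n$ is bounded.

If $L_\infty$ is constant, then $\omega_n = \frac12c_\beta n^{1/2-\beta}q^{\beta-1}\log q$ for $\beta<1/2$, and $\omega_n\sim c_{1/2}(\log n)^{1/2}q^{-1/2}\log q$ for $\beta=1/2$. This gives \eqref{eq:threshold}. Below the threshold, and for $\beta<1/2$, the rate is $n^{\beta}q^{1-\beta}/\log q$. It connects the rate $n^{\beta}$ of BCC with $\sqrt{n}$.

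In parts 2 and 3 with $\beta<1/2$, estimating $\mu$ makes the mean of $\mathcal{R}$ negative. Since $b^{\top}I^{-1}b>0$, the limit law of the estimated memory exponent is then shifted upward. This agrees in sign with the bias in the simulations of BCC.

It is natural to ask whether scattered tuples or unequal weights can do better than windows. For $S\subset\{1,\dots,n\}$, write $Y_S = (Y_t)_{t\in S}$ and let $\Sigma_S(\theta)$ be its covariance matrix.

\begin{theorem} \label{thm:lower}
Let Assumptions \ref{ass:regular} and \ref{ass:memory} hold with $\beta<1/2$. Suppose that one coordinate of $\theta$ is a scale $\nu>0$, so that $f_\theta/\nu^2$ does not depend on $\nu$. Let $\hat\theta$ maximize
\begin{equation*}
\sum_{S\subset\{1,\dots,n\},\ 1\leq|S|\leq q}\varpi_S\log\phi\big(Y_S;\mu\iota,\Sigma_S(\theta)\big),
\end{equation*}
with $\mu$ known or estimated, where the weights $\varpi_S\geq0$ are nonrandom and not all zero. Then, for all $1\leq q\leq n$ and $\epsilon>0$,
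\begin{equation*}
\mathbb{P}\left(|\hat\theta-\theta_0|\leq\frac{\epsilon\,g(n)}{q\,g(q)\log(2q)}\right)\leq C\sqrt{\epsilon},
\end{equation*}
where $C$ does not depend on $n$, $q$, $\epsilon$, or the weights.
\end{theorem}

For bounded $q$, the bound matches the rate of BCC. For growing $q$, it matches part 3 of Theorem \ref{thm:main} up to a factor of $(\log q)^2$. Windows therefore have the best possible threshold exponent, $(1-2\beta)/(2-2\beta)$, among all products of marginal densities.

The restricted criterion is not such a product, and it escapes the bound. To state a linear-time version, take $q = \lceil\sqrt{\log n}\,\rceil+1$. Clip each increment $Y_{t+1}-Y_t$ to $[-\log n,\log n]$, call the result $d_t$, and round it at random:
\begin{equation*}
\tilde d_t = q^{-3}\lfloor q^3d_t+\upsilon_t\rfloor,
\end{equation*}
where the $\upsilon_t$ are uniform on $[0,1)$ and independent of each other and of the data. Let $\tilde\Omega$ have the same diagonal as $\hat\Omega$, and off-diagonal entries $N^{-1}\sum_{i=1}^N\tilde d_{i+j-1}\tilde d_{i+k-1}$. Let $\tilde\theta$ maximize \eqref{eq:rcl} with $\tilde\Omega$ in place of $\hat\Omega$. We count each arithmetic operation, rounding, memory access, and uniform draw as one operation.

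\begin{theorem} \label{thm:restricted}
Let Assumptions \ref{ass:regular}--\ref{ass:ident} hold.
\begin{enumerate}
\item If $q\to\infty$ with $q\leq n$ and $\min(q,N)/n\to s$, then $\sqrt{n}(\rcle-\theta_0)\tod N(0,\Upsilon(s)I^{-1})$. In particular, $\rcle$ is efficient whenever $q\to\infty$ and $q = o(n)$.
\item The estimator $\tilde\theta$ is efficient. The matrix $\tilde\Omega$ can be computed in $O(n)$ operations. Given $\gamma_0(\theta),\dots,\gamma_{q-1}(\theta)$, each evaluation of the criterion then takes $O((\log n)^{3/2})$ operations.
\end{enumerate}
\end{theorem}

Assumption \ref{ass:memory} plays no role here. By Theorem \ref{thm:lln}, the covariance of $\rcle$ for $q=o(n)$ is estimated by $q\{-\nabla^2rcl(\rcle)\}^{-1}$. Inference needs neither a sandwich formula nor knowledge of the memory regime.

\begin{remark}
The rounding only serves to reach a strictly linear operation count. It combines dithering \citep{gray-stockham} with the tabulation of short words \citep{four-russians}. In practice, one would compute $\hat\Omega$ exactly by blockwise fast Fourier transforms, in $O(n\log q+q^2)$ operations.
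\end{remark}

\begin{remark}
For fixed $q$, the estimator $\rcle$ is an MCLE for the differenced series, whose ACF is square-summable. That differencing restores the $\sqrt{n}$ rate in this case is known in substance from \citet{hosking}. Efficiency requires control that is uniform in $q$. This is supplied by Lemma \ref{lem:bessel}, which says that the contrasts of all windows, taken together, overlap no more than they do for white noise, up to a constant.
\end{remark}

\section{Two models of stochastic volatility} \label{sec:models}

We now check the assumptions for the two models of BCC. The gap $\Delta>0$ is arbitrary, and $\nu>0$ is the standard deviation of the process. In each model, $\Theta$ is any compact convex subset of the stated parameter range with $\theta_0$ in its interior.

\subsection{The fOU process}

The stationary fractional Ornstein--Uhlenbeck (fOU) process has mean reversion $\kappa>0$ and Hurst exponent $H\in(0,1)$. Its continuous-time spectral density is proportional to $|x|^{1-2H}/(\kappa^2+x^2)$ \citep{ckm}. With $\theta = (\kappa,\nu,H)^{\top}$ and $\bar\kappa = \kappa\Delta$, sampling gives
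\begin{equation} \label{eq:fou}
f_\theta(\lambda) = 2\nu^2\sin(\pi H)\,\bar\kappa^{2H}\sum_{k\in\mathbb{Z}}\frac{|\lambda+2\pi k|^{1-2H}}{\bar\kappa^2+(\lambda+2\pi k)^2}.
\end{equation}

\begin{proposition} \label{prop:fou}
The fOU process satisfies Assumptions \ref{ass:regular}--\ref{ass:ident}. If $H<3/4$, then $\sum_h|\gamma_h|^r<\infty$ for some $r<2$. If $H\geq3/4$, Assumption \ref{ass:memory} holds with $\beta = 2-2H$, constant $L_\infty$, and $b = (0,0,-2)^{\top}$.
\end{proposition}

\subsection{The Cauchy class}

The Cauchy class of \citet{gneiting-schlather} has roughness index $\alpha\in(-1/2,1/2)$ and memory exponent $\beta>0$. With $\theta = (\beta,\nu,\alpha)^{\top}$ and $\tau = 2\alpha+1$, its ACF is $\gamma_h(\theta) = \nu^2(1+|h\Delta|^{\tau})^{-\beta/\tau}$.

\begin{proposition} \label{prop:cauchy}
The Cauchy class satisfies Assumptions \ref{ass:regular}--\ref{ass:ident}. If $\beta>1/2$, then $\sum_h|\gamma_h|^r<\infty$ for some $r<2$. If $\beta\leq1/2$, Assumption \ref{ass:memory} holds with constant $L_\infty$ and $b = (1,0,0)^{\top}$.
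\end{proposition}

BCC estimate $\beta$ near $1/4$ for realized variance and near $1/10$ for trading volume. At these values, a product of marginal densities needs tuples of size about $n^{1/3}$ and $n^{4/9}$ to reach the $\sqrt{n}$ rate. The restricted estimator has no such requirement. It uses only the closed-form ACF, so the spectral density enters the proofs but not the computation.

\section{Conclusion} \label{sec:conclusion}

Under strong memory, composite likelihood based on marginal densities is efficient only if the tuples grow with the sample. For sliding windows, we have found the exact threshold and the limit law below, at, and above it. No other design has a smaller threshold exponent. Removing the level of each window removes the threshold and gives the limit law of the MLE at linear cost.

Our results are of first order and do not say how to choose $q$ in a given sample. They also treat the process as Gaussian and observed without error. Both issues matter for realized variance and are left for further work.

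\appendix

\section{Mathematical proofs}

Assumption \ref{ass:regular} is in force until the proofs of the propositions. It implies $c\leq f_\theta(\lambda)\leq C|\lambda|^{-a}$. Here and below, $c,C>0$ are constants that do not depend on $n$, $q$, or $\theta$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. For functions, $\|\varphi\|_f^2 = \int|\varphi|^2f$ and $\|\psi\|_2^2 = \int|\psi|^2$. We use the standard properties of regular variation in \citet[Section 1.5]{bgt}.

Let $\mathcal{H}$ be the closed real span of the $X_t$. The map $X_t\mapsto e^{\ii t\lambda}$ identifies $\mathcal{H}$ with the functions in $L^2(f)$ that satisfy $\varphi(-\lambda) = \overline{\varphi(\lambda)}$. For $x,y\in\mathcal{H}$, let $x\otimes y$ be the operator $z\mapsto\langle y,z\rangle x$. Put $\Q(x\otimes y) = xy-\E(xy)$ and extend $\Q$ linearly to operators of finite rank. Then $\E\Q(A)^2\leq2\|A\|_{\HS}^2$, with equality for symmetric $A$. If $A$ is symmetric with eigenvalues $e_j$, then $\Q(A)$ has the law of $\sum_je_j(\zeta_j^2-1)$. By Lyapunov's theorem, $\Q(A_n)$ is therefore asymptotically normal if its variance converges and $\|A_n\|\to0$.

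Write $\Sigma = \Sigma_q$, $J = J_q$, $w = \Sigma^{-1}\iota/J$, and $R = D^{\top}\Omega^{-1}D$, all of which depend on $\theta$. Let $\mathbf{x}_i = \mathbf{y}_i-\mu\iota$ and $m_i = w^{\top}\mathbf{x}_i$. A bar denotes an average over $i = 1,\dots,N$. We have $D\Sigma w = 0$, and the matrix with rows $D$ and $w^{\top}$ has determinant $\pm1$. Hence
\begin{equation*}
\Sigma^{-1} = R+Jww^{\top}, \qquad \det\Omega = J\det\Sigma.
\end{equation*}
Up to additive constants, $-rcl/(Nq)$ and $-cl/(Nq)$ are therefore
\begin{align}
M^{\mathrm{R}}(\theta) &= \frac1{2q}\Big\{\log\det\Omega+\frac1N\sum_{i=1}^N\mathbf{x}_i^{\top}R\,\mathbf{x}_i\Big\}, \nonumber\\
M^{\delta}(\theta) &= M^{\mathrm{R}}(\theta)+\frac1{2q}\Big\{-\log J+J\big(\overline{m^2}-\delta\bar m^2\big)\Big\}. \label{eq:split}
\end{align}
We often use that $\min(q,N)/(Nq) = 1/\max(q,N)\leq2/n$.

\subsection{Auxiliary results}

\begin{lemma} \label{lem:deriv}
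Let $S\subset\mathbb{Z}$ have at most $q$ elements, and let $\varphi(\lambda) = \sum_{t\in S}x_te^{\ii t\lambda}$. For $j\leq3$ and $\theta\in\Theta$,
\begin{equation} \label{eq:log}
\int|\varphi|^2\Lambda^jf_\theta\leq C\log^j(2q)\int|\varphi|^2f_\theta.
\end{equation}
Moreover, $\pm\partial^jA\leq C\log^j(2q)A$ as quadratic forms, for each of $A = \Sigma_S$, $\Sigma^{-1}$, $\Omega$, $\Omega^{-1}$, and $R$. For $1\leq j\leq3$, the derivatives $\partial^j\log\det\Sigma$ and $\partial^j\log\det\Omega$ are bounded by $Cq\log^j(2q)$. Finally, $\|R\|\leq\|\Sigma^{-1}\|\leq C$ and $\|\Sigma_n\|\leq Cn^a$.
\end{lemma}

\begin{proof}
We have $|\varphi|^2\leq q|x|^2\leq Cq\int|\varphi|^2f_\theta$. Let $\lambda_* = q^{-2/(1-a)}$. On $|\lambda|\geq\lambda_*$, we have $\Lambda\leq C\log(2q)$. Also $\int_{|\lambda|<\lambda_*}\Lambda^jf_\theta\leq C\lambda_*^{(1-a)/2} = C/q$. This proves \eqref{eq:log}, and with it the bounds for $\Sigma_S$ and $\Omega$.

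For $A = \Sigma$ or $\Omega$, the matrix $A^{1/2}\partial^j(A^{-1})A^{1/2}$ is a fixed linear combination of products of matrices $A^{-1/2}(\partial^kA)A^{-1/2}$, whose orders $k$ sum to $j$. Likewise, $\partial^j\log\det A$ is the trace of such a combination. This gives the other derivative bounds. The bound on $\|\Sigma^{-1}\|$ follows from $f_\theta\geq c$. For $S = \{1,\dots,n\}$, splitting at $|\lambda| = 1/n$ gives $\int|\varphi|^2f_\theta\leq Cn^a|x|^2+n|x|^2\int_{|\lambda|<1/n}f_\theta\leq Cn^a|x|^2$.
\end{proof}

Let $\mathcal{T}_q$ be the complex span of $e^{\ii t\lambda}$, $0\leq t<q$, and put $\lambda_q = \max(|\lambda|,1/q)$. The next inequality is of a kind known for doubling weights \citep{mastroianni-totik}. We include the short proof.

\begin{lemma} \label{lem:point}
For $\varphi\in\mathcal{T}_q$ and $|\lambda|\leq\pi$, we have $|\varphi(\lambda)|^2+q^{-2}|\varphi'(\lambda)|^2\leq Cq\|\varphi\|_f^2/f(\lambda_q)$.
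\end{lemma}

\begin{proof}
Let $K_q(x) = \sum_{t=0}^{q-1}e^{\ii tx}$. Then $\varphi$ and $\varphi'$ are the convolutions of $\varphi$ with $K_q$ and $K_q'$. With $|x|$ the distance to $2\pi\mathbb{Z}$, we have $|K_q(x)|+|K_q'(x)|/q\leq Cq/(1+q|x|)$. By Assumption \ref{ass:regular},
\begin{equation*}
f(\lambda_q)/f(\xi)\leq C\max(1,|\xi|/\lambda_q)^a\leq C(1+q|\lambda-\xi|)^a.
\end{equation*}
By the Cauchy--Schwarz inequality, the left side in the lemma is thus at most
\begin{equation*}
\frac{C\|\varphi\|_f^2}{f(\lambda_q)}\int_{\R}q^2(1+q|x|)^{a-2}\dd x.
\end{equation*}
The integral is $O(q)$, since $a<1$.
\end{proof}

Let $\varepsilon_t$ be the standardized innovations of $X$, which exist because $f\geq c$. They are orthonormal, so $\varepsilon_t$ corresponds to $e^{\ii t\lambda}$ times a fixed function of modulus $f^{-1/2}$. Let $P_i$, $\Pi_i$, and $E_i$ be the orthogonal projections in $\mathcal{H}$ onto the spans of the entries of $\mathbf{x}_i$, of $D\mathbf{x}_i$, and of $(\varepsilon_i,\dots,\varepsilon_{i+q-1})$. For a real even $\psi\in L^2$, let $T_\psi$ be multiplication by $\psi$.

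\begin{lemma} \label{lem:bessel}
We have $\|T_\psi\Pi_i\|_{\HS}^2\leq Cq\|\psi\|_2^2$. For $z_i\in\mathcal{H}$ and operators $B_i$ of finite rank,
\begin{equation} \label{eq:bessel}
\Big\|\frac{\sqrt{n}}{Nq}\sum_{i=1}^N\Pi_iz_i\Big\|_f^2\leq\frac Cq\max_i\|z_i\|_f^2, \qquad \Big\|\frac{\sqrt{n}}{Nq}\sum_{i=1}^N\Pi_iB_i\Big\|_{\HS}^2\leq\frac Cq\max_i\|B_i\|_{\HS}^2.
\end{equation}
The same holds with $E_i$ in place of $\Pi_i$. Moreover, $\|\Pi_i-E_i\|_{\HS}^2 = o(q)$, and this norm does not depend on $i$.
\end{lemma}

\begin{proof}
Let $\varphi_1,\dots,\varphi_{q-1}$ be an orthonormal basis, with real coefficients, of $\{\varphi\in\mathcal{T}_q:\varphi(0)=0\}$ in $L^2(f)$. Then $\sum_k|\varphi_k(\lambda)|^2$ is the maximum of $|\varphi(\lambda)|^2$ over unit vectors of this space. For $|\lambda|\geq1/q$, Lemma \ref{lem:point} bounds it by $Cq/f(\lambda)$. For $|\lambda|<1/q$, the bound on $\varphi'$ and $\varphi(0)=0$ give $Cq(q\lambda)^2/f(1/q)\leq Cq|q\lambda|^{2-a}/f(\lambda)$. Hence
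\begin{equation*}
f(\lambda)\sum_k|\varphi_k(\lambda)|^2\leq Cq \qquad\text{for all }\lambda\neq0.
\end{equation*}
The first claim follows. For $y\in\mathcal{H}$, Parseval's identity gives
\begin{equation*}
\sum_{i\in\mathbb{Z}}\|\Pi_iy\|_f^2 = \sum_k\sum_{t\in\mathbb{Z}}\Big|\int e^{\ii t\lambda}\varphi_k\bar yf\Big|^2 = \sum_k\int|\varphi_k|^2|y|^2f^2\leq Cq\|y\|_f^2.
\end{equation*}
The sum over $1\leq i\leq N$ is also at most $N\|y\|_f^2$. By duality,
\begin{equation*}
\Big\|\sum_{i=1}^N\Pi_iz_i\Big\|_f^2\leq C\min(q,N)\sum_{i=1}^N\|z_i\|_f^2.
\end{equation*}
This gives the first bound in \eqref{eq:bessel}. For the second, take $z_i = B_iy$ in the last display and sum over $y$ in an orthonormal basis. The argument for $E_i$ is the same, since $\sum_iE_i\leq q$.

For the last claim, $\|P_1-\Pi_1\|_{\HS} = 1$, and $P_1$ and $E_1$ both have rank $q$. Thus
\begin{equation*}
\|P_1-E_1\|_{\HS}^2 = 2\sum_{t=1}^q\|\varepsilon_t-P_1\varepsilon_t\|_f^2\leq2\sum_{t=1}^q\mathrm{dist}\big(\varepsilon_0,\mathrm{span}(X_{1-t},\dots,X_0)\big)^2.
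\end{equation*}
The summands tend to zero as $t \to \infty$, so the sum is $o(q)$.
\end{proof}

Put $Z_n = -\sqrt{n}\,\nabla M^{\mathrm{R}}(\theta_0)$.

\begin{lemma} \label{lem:score}
Let $q\to\infty$. Then $\E\nabla^2M^{\mathrm{R}}(\theta_0)\to I$ and $\E\nabla^2M^0(\theta_0)\to I$. If $\min(q,N)/n\to s$, then $Z_n\tod N(0,\Upsilon(s)I)$. For each $v\in\R^p$ and $\epsilon>0$, there are symmetric operators $A_n$ of finite rank with $\|A_n\| = O(n^{-1/2})$ and $\limsup_n\E(v^{\top}Z_n-\Q(A_n))^2\leq\epsilon$.
\end{lemma}

\begin{proof}
For real even $\psi\in L^2$, define
\begin{equation*}
S_n(\psi) = \frac{\sqrt{n}}{2Nq}\sum_{i=1}^N\Pi_iT_\psi\Pi_i, \qquad A_n(\psi) = \frac{\sqrt{n}}{2Nq}\sum_{i=1}^NE_iT_\psi E_i.
\end{equation*}
In the basis $(\varphi_k)$, the covariance matrix of the contrasts is the identity at $\theta_0$. Its derivative in direction $v$ has entries $\int\varphi_k\bar\varphi_l\,(v^{\top}\ell)f$. The Gaussian formulas for the score and the information therefore give, for $\psi = v^{\top}\ell$,
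\begin{equation} \label{eq:score}
v^{\top}Z_n = \Q(S_n(\psi)), \qquad v^{\top}\E\nabla^2M^{\mathrm{R}}(\theta_0)v = \frac1{2q}\|\Pi_1T_\psi\Pi_1\|_{\HS}^2.
\end{equation}
By Lemma \ref{lem:bessel}, both $\|S_n(\psi)\|_{\HS}$ and $q^{-1/2}\|\Pi_1T_\psi\Pi_1\|_{\HS}$ are at most $C\|\psi\|_2$. By approximation in $L^2$, it is thus enough to study the right sides of \eqref{eq:score} for a fixed real even trigonometric polynomial $\psi = \sum_k\psi_ke^{\ii k\lambda}$.

For such $\psi$, the operator $T_\psi$ is bounded, and
\begin{equation*}
\Pi_iT_\psi\Pi_i-E_iT_\psi E_i = \Pi_iT_\psi(\Pi_i-E_i)+\big(E_iT_\psi(\Pi_i-E_i)\big)^{*}.
\end{equation*}
By Lemma \ref{lem:bessel}, this has squared Hilbert--Schmidt norm $o(q)$, and $\|S_n(\psi)-A_n(\psi)\|_{\HS}\to0$. Since $\langle T_\psi\varepsilon_t,\varepsilon_{t+k}\rangle = \psi_k$, it follows that $q^{-1}\|\Pi_1T_\psi\Pi_1\|_{\HS}^2\to\|\psi\|_2^2$. This proves the claim for the Hessian of $M^{\mathrm{R}}$. The analogue of \eqref{eq:score} for $M^0$ involves a matrix with one more row and column. Its operator norm is $O(\log q)$ by Lemma \ref{lem:deriv}, so the two expected Hessians differ by $O(q^{-1}\log^2q)$.

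In the basis $(\varepsilon_t)$, the operator $A_n(\psi)$ is a band matrix. Its $(t,t+k)$ entry is $\sqrt{n}\,\psi_kn_{t,k}/(2Nq)$, where $n_{t,k}\leq\min(q,N)$ is the number of windows that contain both $t$ and $t+k$. Hence $\|A_n(\psi)\| = O(n^{-1/2})$. Let $r_1$ and $r_2$ be the smaller and the larger of $q-|k|$ and $N$. As $t$ varies, $n_{t,k}$ takes each of the values $1,\dots,r_1-1$ twice, and it takes the value $r_1$ exactly $r_2-r_1+1$ times. Therefore
\begin{equation*}
\frac n{(Nq)^2}\sum_tn_{t,k}^2 = \frac n{(Nq)^2}\Big(r_1^2r_2-\frac{r_1^3-r_1}3\Big)\to\frac1{1-s}-\frac s{3(1-s)^2} = \Upsilon(s).
\end{equation*}
So $\Q(A_n(\psi))\tod N(0,\frac12\Upsilon(s)\|\psi\|_2^2)$. Since $\frac12\|v^{\top}\ell\|_2^2 = v^{\top}Iv$, the remaining claims follow.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}

Let $W(\lambda) = \sum_{t=0}^{q-1}w_{t+1}e^{\ii t\lambda}$ at $\theta_0$. It minimizes $\|\varphi\|_f^2$ over $\varphi\in\mathcal{T}_q$ with $\varphi(0) = 1$, and the minimum is $1/J$. The spectral density of $(\sqrt{J}m_i)$ is $p_q = J|W|^2f$. By Lemma \ref{lem:point},
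\begin{equation} \label{eq:pq}
\int p_q = 1, \qquad p_q(\lambda)\leq Cqf(\lambda)/f(\lambda_q).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:blue}]
Put $F_q(z) = e^{-\ii(q-1)z/(2q)}W(z/q)$, an entire function of exponential type at most $1/2$. Let $\rho_q(x) = f(x/q)/f(1/q)$ for $|x|\leq\pi q$, and zero otherwise. Then $\rho_q(x)\to|x|^{\beta-1}$ and $\rho_q(x)\leq C(1+|x|^{-a})$. Define
\begin{equation*}
\mathcal{E}_q = \int_{\R}|F_q|^2\rho_q\dd x = \frac{2\pi q}{Jf(1/q)}, \qquad \mathcal{E} = \inf_\chi\int_{\R}|\hat\chi(x)|^2|x|^{\beta-1}\dd x.
\end{equation*}
The infimum is over smooth $\chi$ with support in $[-1/2,1/2]$ and integral one, and $\hat\chi(x) = \int_{\R}e^{\ii xy}\chi(y)\dd y$. We show that $\mathcal{E}_q\to\mathcal{E}>0$.

Given $\chi$, let $\varphi\in\mathcal{T}_q$ have coefficients $q^{-1}\chi(t/q-1/2)$. Then $\varphi(0)\to1$ and $|\varphi(x/q)|\to|\hat\chi(x)|$. Summation by parts gives $|\varphi(x/q)|\leq C_\chi/(1+|x|)$ for $|x|\leq\pi q$. Minimality of $W$ and dominated convergence yield $\limsup\mathcal{E}_q\leq\mathcal{E}$.

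In particular, $\mathcal{E}_q$ is bounded. Lemma \ref{lem:point} then gives $|F_q(x)|^2\leq C(1+|x|)^a$ for $|x|\leq\pi q$, and so for all real $x$, because $|F_q|$ is periodic. The Phragm\'en--Lindel\"of theorem, applied to $F_q(z)/(z\pm\ii)$ in the two half-planes, gives $|F_q(z)|\leq C(1+|z|)e^{|\mathrm{Im}\,z|/2}$. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. The limit $F$ obeys the same bound, and $F(0) = 1$.

Take an admissible $\chi\geq0$ and $\eta\in(0,1)$. By the Paley--Wiener--Schwartz theorem, $F((1-\eta)x)\hat\chi(\eta x)$ is the transform of an admissible function. Since $|\hat\chi|\leq1$, we get $\mathcal{E}\leq(1-\eta)^{-\beta}\int_{\R}|F|^2|x|^{\beta-1}\dd x$. Let $\eta\to0$ and apply Fatou's lemma along the subsequence:
\begin{equation*}
\mathcal{E}\leq\int_{\R}|F|^2|x|^{\beta-1}\dd x\leq\liminf\mathcal{E}_q\leq\mathcal{E}.
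\end{equation*}
Thus $\mathcal{E}_q\to\mathcal{E}$, and $\mathcal{E}>0$ because $F(0)=1$. Along the subsequence, $\int_{|\lambda|\leq y/q}p_q$ tends to $\mathcal{E}^{-1}\int_{-y}^y|F|^2|x|^{\beta-1}\dd x$, which tends to one as $y\to\infty$. Hence, along the full sequence,
\begin{equation} \label{eq:tight}
\int_{|\lambda|>q^{-1}\log q}p_q\to0.
\end{equation}

The constant $\mathcal{E}$ depends only on $\beta$, and the argument applies equally to the density $|1-e^{\ii\lambda}|^{\beta-1}$. For that density, \citet{adenstedt} showed that $1/J_q = \mathrm{B}(q,\beta)/\mathrm{B}(\frac{1+\beta}2,\frac{1+\beta}2)$. As $\mathrm{B}(q,\beta)\sim\Gamma(\beta)q^{-\beta}$, we find $\mathcal{E} = 2\pi\Gamma(\beta)/\mathrm{B}(\frac{1+\beta}2,\frac{1+\beta}2)$. Assumption \ref{ass:memory} and the reflection formula for $\Gamma$ now give $g(q)J_q\to c_\beta$.

Finally, $\Psi_q/J = -Jw^{\top}(\nabla\Sigma)w = -\int\ell p_q$. On the set $(q\log q)^{-1}\leq|\lambda|\leq q^{-1}\log q$, we have $\ell/\log q\to-b$ uniformly. The $p_q$-mass of its complement tends to zero, by \eqref{eq:tight} and the bound $p_q\leq Cq|q\lambda|^{-a}$ for $|\lambda|\leq1/q$. Also $\int|\ell|^2p_q\leq C\log^2q$ by \eqref{eq:log}. By the Cauchy--Schwarz inequality, the complement contributes $o(\log q)$. Hence $\Psi_q/(J\log q)\to b$.
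\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
Let $M$ be any of $M^{\mathrm{R}}$, $M^0$, and $M^1$, and let $\hat\theta$ minimize it. We also prove that
\begin{equation} \label{eq:linear}
\hat\theta-\theta_0 = -\big(I^{-1}+o_p(1)\big)\nabla M(\theta_0)
\end{equation}
with probability tending to one.

\emph{Step 1: Uniform convergence.} With $\mathbf{X} = (X_1,\dots,X_n)^{\top}$, the criterion is a log-determinant divided by $2q$, plus $\mathbf{X}^{\top}B_\theta\mathbf{X}$ for a symmetric matrix $B_\theta$. We have
\begin{equation*}
q^{-1}|\bar{\mathbf{x}}|^2\leq(Nq)^{-1}\sum_i|\mathbf{x}_i|^2\leq2|\mathbf{X}|^2/n.
\end{equation*}
Lemma \ref{lem:deriv} thus gives $\|\partial^jB_\theta\|\leq Cn^{-1}\log^jn$ for $j\leq3$. Consequently, $\E\sup_\theta|\partial^jM|\leq C\log^jn$ for $1\leq j\leq3$. Since $\|\Sigma_n\|_{\HS}^2\leq n\gamma_0\|\Sigma_n\|$, we also have, for $0\leq j\leq3$,
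\begin{equation} \label{eq:variance}
\var(\partial^jM(\theta))\leq2\|\partial^jB_\theta\|^2\|\Sigma_n\|_{\HS}^2\leq Cn^{a-1}\log^{2j}n.
\end{equation}
Let $\eta = (1-a)/(p+2)$, and cover $\Theta$ by $O(n^{p\eta})$ balls of radius $n^{-\eta}$ with centers in $\Theta$. The maximum of $|M-\E M|$ over the centers is $O_p(n^{(p\eta+a-1)/2}) = O_p(n^{-\eta})$. Hence $\sup_\theta|M-\E M| = O_p(n^{-\eta}\log n)$.

The form $\partial^j(M^1-M^0)$ has rank at most $2^j$, because $Jww^{\top}$ is the outer product of $\sqrt{J}w$ with itself. Together with $\|\Sigma_n\|\leq Cn^a$, this gives
\begin{equation} \label{eq:mean}
\sup_\theta|\E\partial^j(M^1-M^0)|\leq Cn^{a-1}\log^jn.
\end{equation}

\emph{Step 2: Separation.} The matrix $\Omega_\theta$ is Toeplitz with entries $\gamma_k^D(\theta) = \int e^{\ii k\lambda}|1-e^{\ii\lambda}|^2f_\theta$. Its symbol is bounded, so $\|\Omega_\theta\|\leq C$. We claim that, for some $k_0$,
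\begin{equation} \label{eq:separate}
\sum_{k=0}^{k_0}\big(\gamma_k^D(\theta)-\gamma_k^D(\theta_0)\big)^2\geq c|\theta-\theta_0|^2, \qquad \theta\in\Theta.
\end{equation}
The gradients $\nabla\gamma_k^D(\theta_0)$ span $\R^p$, since otherwise $v^{\top}\ell = 0$ almost everywhere for some $v\neq0$. Finitely many of them already span, which gives \eqref{eq:separate} in an open ball around $\theta_0$. The rest of $\Theta$ is compact. By Assumption \ref{ass:ident}, it is covered by the open sets $\{\theta:\gamma_k^D(\theta)\neq\gamma_k^D(\theta_0)\}$. A finite subcover proves the claim.

Let $x_j$ be the eigenvalues of $\Omega_\theta^{-1}\Omega_{\theta_0}$. Those of $(\Omega_{\theta_0}+\Omega_\theta)^{-1}(\Omega_{\theta_0}-\Omega_\theta)$ are $(x_j-1)/(x_j+1)$. For $q\geq2k_0+2$, it follows that
\begin{align*}
\E M^{\mathrm{R}}(\theta)-\E M^{\mathrm{R}}(\theta_0) &= \frac1{2q}\sum_j(x_j-1-\log x_j)\geq\frac cq\sum_j\Big(\frac{x_j-1}{x_j+1}\Big)^2\\
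&\geq\frac cq\|\Omega_\theta-\Omega_{\theta_0}\|_{\HS}^2\geq c|\theta-\theta_0|^2.
\end{align*}
The same lower bound holds for $M^0$, because the Kullback--Leibler divergence for $\mathbf{x}_1$ is at least that for $D\mathbf{x}_1$. With Step 1 and \eqref{eq:mean}, we obtain $|\hat\theta-\theta_0|^2 = O_p(n^{-\eta}\log n)$ for all three criteria.

\emph{Step 3: Expansion.} Lemma \ref{lem:score}, \eqref{eq:variance}, and \eqref{eq:mean} give $\nabla^2M(\theta_0)\toP I$. The third derivatives are uniformly $O_p(\log^3n)$. By Step 2, $\nabla^2M\toP I$ uniformly on the segment from $\theta_0$ to $\hat\theta$. With probability tending to one, $\hat\theta$ is interior and $\nabla M(\hat\theta) = 0$. Integrating the Hessian along the segment gives \eqref{eq:linear}.
\end{proof}

The proof of the main theorem reduces the effect of the levels to the error of the sample variance,
\begin{equation*}
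U_n = \overline{X^2}-\delta\bar X^2-\gamma_0.
\end{equation*}
Its marginal limit is classical \citep{rosenblatt, taqqu, breuer-major, hosking}. We derive it in our normalization and add the joint limit with $Z_n$.

\begin{lemma} \label{lem:joint}
Let Assumption \ref{ass:memory} hold, and let $q\to\infty$ with $q = o(n)$. Then $\var(\overline{X^2})\leq Cu_n^2$ and $\E\bar X^2\leq Cu_n$. If $\sqrt{n}\,u_n\to\infty$, then $(Z_n,U_n/u_n)\tod(Z,\mathcal{R})$, where $Z\sim N(0,I)$ is independent of $\mathcal{R}$.
\end{lemma}

\begin{proof}
We have $N\sim n$ and $\var(\overline{X^2}) = 2N^{-2}\sum_{|h|<N}(N-|h|)\gamma_h^2\leq Cu_n^2$, by Karamata's theorem. The Cauchy--Schwarz inequality gives $(\E\bar X^2)^2\leq\var(\overline{X^2})$. Write $U_n/u_n = \Q(B_n)-\delta\E\bar X^2/u_n$, where
\begin{equation*}
B_n = \frac1{Nu_n}\sum_{i=1}^N(X_i-\delta\bar X)\otimes(X_i-\delta\bar X).
\end{equation*}

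Let $\beta<1/2$, and let $\mathcal{K}_n$ be the operator on $L^2[0,1]$ with kernel $\gamma_{\lceil Nx\rceil-\lceil Ny\rceil}/u_n$. These kernels converge almost everywhere to $|x-y|^{-\beta}$. By Karamata's theorem, their $L^2$ norms converge to the norm of the limit. Hence $\|\mathcal{K}_n-\mathcal{K}\|_{\HS}\to0$. The operators $B_n$ and $\mathcal{P}_\delta\mathcal{K}_n\mathcal{P}_\delta$ have the same nonzero eigenvalues, and
\begin{equation*}
\E\bar X^2/u_n = \langle1,\mathcal{K}_n1\rangle\to\frac2{(1-\beta)(2-\beta)}.
\end{equation*}
The isometry for double Wiener--It\^o integrals now gives $U_n/u_n\tod\mathcal{R}$.

Let $\beta=1/2$ and $L_\gamma(n)\to\infty$. Then $L_\gamma$ is slowly varying and $L_\infty^2 = o(L_\gamma)$ \citep[Proposition 1.5.9a]{bgt}. Thus $\var(\overline{X^2})\sim u_n^2$. Moreover, $\|\Sigma_N\|/N\leq2N^{-1}\sum_{h=0}^N|\gamma_h| = O(g(N)) = o(u_n)$. So $\E\bar X^2 = o(u_n)$, and $U_n/u_n\tod N(0,1)$.

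It remains to prove independence. The operator $B_n$ is positive with trace at most $\gamma_0/u_n$, so its $j$th largest eigenvalue is at most $\gamma_0/(ju_n)$. Let $G_n$ project onto its leading $k_n = \lceil\sqrt{n}/u_n\rceil$ eigenvectors. Then $k_n = o(n)$ and $k_nu_n^2\to\infty$. With $A_n$ from Lemma \ref{lem:score},
\begin{align*}
&\|B_n-G_nB_nG_n\|_{\HS}^2\leq\gamma_0^2/(k_nu_n^2)\to0,\\
&\|A_n-(1-G_n)A_n(1-G_n)\|_{\HS}\leq2\sqrt{k_n}\,\|A_n\|\to0.
\end{align*}
The variables $\Q(G_nB_nG_n)$ and $\Q((1-G_n)A_n(1-G_n))$ depend on orthogonal subspaces of $\mathcal{H}$, so they are independent. Letting $\epsilon\to0$ in Lemma \ref{lem:score} shows that the joint characteristic function of $v^{\top}Z_n$ and $U_n/u_n$ factorizes in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: The score.} Let a dot denote the derivative in one coordinate of $\theta$ at $\theta_0$. Put $V_n = \overline{m^2}-\delta\bar m^2-1/J$. By \eqref{eq:split},
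\begin{equation*}
\dot M^{\delta} = \dot M^{\mathrm{R}}+\frac{\dot J}{2q}V_n+\frac Jq\big(\overline{m\dot m}-\delta\,\bar m\,\overline{\dot m}\big).
\end{equation*}
Differentiating $w = \Sigma^{-1}\iota/J$ gives $\dot w = -R\dot\Sigma w$. Hence $\dot m_i$ lies in the range of $\Pi_i$ and is uncorrelated with $m_i$. Since $R\Sigma R = R\leq\Sigma^{-1}$, Lemma \ref{lem:deriv} gives
\begin{equation*}
J\,\E\dot m_i^2\leq Jw^{\top}\dot\Sigma\Sigma^{-1}\dot\Sigma w\leq C\log^2q, \qquad J\,\E m_i^2 = 1.
\end{equation*}
Apply \eqref{eq:bessel} with $B_i = J\dot m_i\otimes m_i$ and with $z_i = \sqrt{J}\dot m_i$, and note that $\sqrt{J}\bar m = O_p(1)$. It follows that $\sqrt{n}$ times the last term of $\dot M^{\delta}$ is $O_p(q^{-1/2}\log q)$. By \eqref{eq:linear},
\begin{equation} \label{eq:expansion}
\sqrt{n}\big(\mcle-\theta_0\big) = \big(I^{-1}+o_p(1)\big)\big(Z_n-\Xi_n+o_p(1)\big), \qquad \Xi_n = \frac{\sqrt{n}\,\Psi_q}{2q}V_n.
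\end{equation}
Lemma \ref{lem:deriv} also gives $|\Psi_q|\leq CJ\log q$.

\emph{Step 2: Long windows.} We have $\E|JV_n|\leq3$, so $\Xi_n = O_p(\sqrt{n}\,q^{-1}\log q)$. Along any subsequence with $q>n^{2/3}$, we get $\Xi_n = o_p(1)$. Under Assumption \ref{ass:memory}, \eqref{eq:omega} also gives $\omega_n\to0$ along it. Such subsequences belong to part 1, and the conclusion for them follows from Lemma \ref{lem:score}. From now on $q\leq n^{2/3}$, so that $N\sim n$ and $s=0$.

\emph{Step 3: Moderate memory.} Let $\sum_h|\gamma_h|^r<\infty$ for some $r<2$. By the Hausdorff--Young inequality, $f\in L^{r'}$ for some $r'>2$. Then \eqref{eq:pq} and H\"older's inequality give, for some $\epsilon>0$,
\begin{equation*}
\int p_q^2\leq Cq+Cq^2\int_{|\lambda|<1/q}f^2\leq Cq^{2-\epsilon}.
\end{equation*}
The squared autocovariances of $(\sqrt{J}m_i)$ sum to $\int p_q^2$. Hence $(J\E\bar m^2)^2\leq\var(J\overline{m^2})\leq Cq^{2-\epsilon}/N$. Thus $\Xi_n = O_p(q^{-\epsilon/2}\log q) = o_p(1)$, which proves part 1 in this case.

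\emph{Step 4: Strong memory.} Let Assumption \ref{ass:memory} hold. We compare $V_n$ with $U_n$. By Lemma \ref{lem:blue}, $Jf(1/q)\asymp q$. Lemma \ref{lem:point} and Assumption \ref{ass:regular} then give
\begin{align}
&|W(\lambda)-1|\leq Cq^{-1/4} &&\text{for } |\lambda|\leq q^{-5/4}, \label{eq:low}\\
&(1+|W(\lambda)|^2)f(\lambda)\leq Cf(1/q)\frac{f(\lambda)}{f(\lambda_q)}\leq Cq^{1/4}f(1/q) &&\text{for } |\lambda|>q^{-5/4}. \label{eq:high}
\end{align}
Writing out the kernel of $\sum_i(m_i\otimes m_i-X_i\otimes X_i)$, we have
\begin{equation*}
\var\big(\overline{m^2}-\overline{X^2}\big) = \frac2{N^2}\iint\big|W(\lambda)\overline{W(\xi)}-1\big|^2\,|K_N(\lambda-\xi)|^2f(\lambda)f(\xi).
\end{equation*}
Without the first factor of the integrand, the right side equals $\var(\overline{X^2})$. By \eqref{eq:low}, the region $|\lambda|,|\xi|\leq q^{-5/4}$ thus contributes at most $Cq^{-1/2}u_n^2$. Elsewhere, we may assume by symmetry that $|\lambda|>q^{-5/4}$. Bound the first factor by $(1+|W(\lambda)|^2)(1+|W(\xi)|^2)$. Then use \eqref{eq:high}, $\int|K_N|^2 = N$, and $\int(1+|W|^2)f\leq2\gamma_0$. This region contributes at most $C\sigma_n^2$, where $\sigma_n^2 = q^{1/4}f(1/q)/n$. The same split gives
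\begin{equation*}
\E(\bar m-\bar X)^2 = N^{-2}\int|W-1|^2|K_N|^2f\leq Cq^{-1/2}u_n+C\sigma_n^2.
\end{equation*}
Both $u_n$ and $\sigma_n$ are bounded, and $\bar X = O_p(u_n^{1/2})$. Therefore $V_n-U_n = O_p(q^{-1/4}u_n+\sigma_n)$.

By Lemma \ref{lem:blue}, $\sqrt{n}\,u_n\Psi_q/(2q) = \omega_n(b+o(1))$. Moreover,
\begin{equation*}
\frac{\sqrt{n}\,|\Psi_q|}q\,\sigma_n\leq\frac{Cq^{1/8}\log q}{f(1/q)^{1/2}}\to0,
\end{equation*}
because $f(1/q) = q^{1-\beta+o(1)}$ and $\beta\leq1/2$. Since $U_n = O_p(u_n)$, we arrive at
\begin{equation*}
\Xi_n = \omega_n\,b\,U_n/u_n+o_p(1+\omega_n).
\end{equation*}
If $\omega_n\to0$, part 1 follows from \eqref{eq:expansion} and Lemma \ref{lem:score}. In parts 2 and 3, we have $\sqrt{n}\,u_n\to\infty$, because $\log q/(qg(q))\to0$. These parts follow from \eqref{eq:expansion} and Lemma \ref{lem:joint}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
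Normalize the weights so that $\sum_S\varpi_S|S| = 1$. Put
\begin{equation*}
F(\theta) = \sum_S\varpi_S(Y_S-\mu\iota)^{\top}\Sigma_S^{-1}(\theta)(Y_S-\mu\iota),
\end{equation*}
minimized over $\mu$ if the mean is estimated. Let $t_n = g(n)/(qg(q))$, which is bounded uniformly in $n$ and $q$. We first show that
\begin{equation} \label{eq:lower}
\E(F(\theta_0)-1)^2\geq ct_n^2.
\end{equation}

Let $J_S = \iota^{\top}\Sigma_S^{-1}\iota$. Each row sum of $\Sigma_S$ is at most $2\sum_{h=0}^q\sup_{k\geq h}|\gamma_k|\leq Cqg(q)$. Hence $J_S\geq|S|^2/(\iota^{\top}\Sigma_S\iota)\geq c|S|/(qg(q))$. Also $J_n\leq C/g(n)$ by Lemma \ref{lem:blue}. Together,
\begin{equation*}
\sum_S\varpi_SJ_S/J_n\geq ct_n.
\end{equation*}

If the mean is known, $F(\theta_0)-1 = \Q(A)$ with $A = \sum_S\varpi_SP_S$, where $P_S$ projects onto the span of $(X_t)_{t\in S}$. The unit vector $z = J_n^{-1/2}\iota^{\top}\Sigma_n^{-1}\mathbf{X}$ has covariance $J_n^{-1/2}$ with each of $X_1,\dots,X_n$. So $\langle z,P_Sz\rangle = J_S/J_n$, and $\|A\|_{\HS}\geq\langle z,Az\rangle\geq ct_n$.

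If the mean is estimated, the minimization lowers $F(\theta_0)$ by $(\tilde\mu-\mu)^2\sum_S\varpi_SJ_S$, where the minimizer $\tilde\mu$ is a linear unbiased estimator of $\mu$. Its variance is at least $1/J_n$, by the Gauss--Markov theorem. So $1-\E F(\theta_0)\geq ct_n$. This proves \eqref{eq:lower} in both cases.

It suffices to treat $\epsilon$ below a small constant. On the event in the theorem, $\hat\theta$ is then interior, and the first-order condition for $\nu$ reads $F(\hat\theta) = 1$. Integrating the bound of Lemma \ref{lem:deriv} along a segment gives
\begin{equation*}
e^{-x}\Sigma_S(\theta_0)\leq\Sigma_S(\hat\theta)\leq e^{x}\Sigma_S(\theta_0), \qquad x = C\log(2q)|\hat\theta-\theta_0|\leq C\epsilon t_n.
\end{equation*}
Thus $e^{-x}\leq F(\theta_0)\leq e^{x}$, and $|F(\theta_0)-1|\leq C\epsilon t_n$ on this event. By the inequality of \citet{carbery-wright}, a nonzero polynomial $\mathsf{p}$ of degree at most two in a Gaussian vector satisfies $\mathbb{P}(|\mathsf{p}|\leq y(\E\mathsf{p}^2)^{1/2})\leq C\sqrt{y}$, with an absolute constant. Apply it to $F(\theta_0)-1$ and use \eqref{eq:lower}.
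\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restricted}]
Part 1 follows from \eqref{eq:linear} and Lemma \ref{lem:score}.

For part 2, the probability that any increment is clipped tends to zero. In the statistical analysis, we may therefore take $d_t = Y_{t+1}-Y_t$. Given the data, the errors $r_t = \tilde d_t-d_t$ are independent, have mean zero, and are bounded by $q^{-3}$. An off-diagonal entry of $\tilde\Omega-\hat\Omega$ is an average of $N$ consecutive terms $d_tr_{t+k}+r_td_{t+k}+r_tr_{t+k}$ with $k\geq1$. Each of these three sequences is centered and uncorrelated in $t$. So each entry has second moment $O(q^{-6}/n)$, and $\|\tilde\Omega-\hat\Omega\|_{\HS} = O_p(q^{-2}n^{-1/2})$.

We have $\Omega_\theta\geq cDD^{\top}$, and the smallest eigenvalue of $DD^{\top}$ is $4\sin^2(\pi/(2q))$. By Lemma \ref{lem:deriv}, $\|\partial^j\Omega_\theta^{-1}\|_{\HS}\leq Cq^{5/2}\log^3(2q)$ for $j\leq3$. Let $\tilde M$ be $M^{\mathrm{R}}$ with $\tilde\Omega$ in place of $\hat\Omega$. Then
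\begin{equation*}
\max_{0\leq j\leq3}\sup_\theta|\partial^j(\tilde M-M^{\mathrm{R}})| = O_p\big(n^{-1/2}q^{-1/2}\log^3q\big) = o_p(n^{-1/2}).
\end{equation*}
A perturbation of this size does not affect Steps 2 and 3 in the proof of Theorem \ref{thm:lln}. Hence \eqref{eq:linear} holds for $\tilde M$, and $\sqrt{n}(\tilde\theta-\theta_0) = I^{-1}Z_n+o_p(1)$.

It remains to count operations. The $\tilde d_t$ take values in an alphabet of size $A = O(q^3\log n)$. The number of words of length $q-1$ is
\begin{equation*}
A^{q-1} = \exp\big(O(\sqrt{\log n}\,\log\log n)\big) = n^{o(1)}.
\end{equation*}
Encode the current window as an integer in base $A$. Moving the window by one step updates this integer, and a table of word counts, in $O(1)$ operations. The off-diagonal entries of $\tilde\Omega$ are obtained from the table in $O(q^2A^{q-1}) = n^{o(1)}$ operations. The diagonal is obtained from cumulative sums of squared increments in $O(n)$ operations. An evaluation of the criterion takes $O(q^3)$ operations by Cholesky factorization.
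\end{proof}

\subsection{Proofs for Section \ref{sec:models}}

\begin{proof}[Proof of Proposition \ref{prop:fou}]
In \eqref{eq:fou}, the sum over $k\neq0$ is bounded above and away from zero, uniformly in $\theta\in\Theta$ and $|\lambda|\leq\pi$. Its derivatives in $\theta$ are uniformly bounded. The term $k=0$ is of order $|\lambda|^{1-2H}$, and its $j$th derivatives are $O(\Lambda^j|\lambda|^{1-2H})$. Hence $f_\theta\asymp1+|\lambda|^{1-2H}$, and Assumption \ref{ass:regular} holds with $a = \max(1/2,\max_\Theta(2H-1))$.

From $(0,2\pi)$, the series \eqref{eq:fou} and its derivatives in $\theta$ continue meromorphically into the upper half-plane. To see this, replace $|\lambda+2\pi k|$ by $\lambda+2\pi k$ for $k\geq0$ and by its negative for $k<0$. The poles there are $\ii\bar\kappa+2\pi\mathbb{Z}$, and the principal part at $\ii\bar\kappa$ is
\begin{equation*}
\frac{\nu^2\sin(\pi H)e^{-\ii\pi H}}{\lambda-\ii\bar\kappa}.
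\end{equation*}
The pole determines $\kappa$. The argument of the residue determines $H$, and its modulus then determines $\nu$. If $v^{\top}\nabla f_\theta$ vanishes identically, the coefficient of the double pole gives $v_\kappa = 0$. The residue then gives $2v_\nu/\nu+\pi v_H(\cot(\pi H)-\ii) = 0$, so $v=0$. This proves Assumption \ref{ass:ident}.

For $H = 1/2$, the ACF decays exponentially. Otherwise, Theorem 2.3 of \citet{ckm} gives $\gamma_h\sim\nu^2(\bar\kappa h)^{2H-2}/\Gamma(2H-1)$. This settles the case $H<3/4$. For $H\geq3/4$, the term $k=0$ dominates as $\lambda\downarrow0$. Thus $f(\lambda)\sim2\nu^2\sin(\pi H)\bar\kappa^{2H-2}\lambda^{1-2H}$ and $\ell(\lambda) = (0,0,-2)^{\top}\log\lambda+O(1)$, which gives Assumption \ref{ass:memory}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cauchy}]
By \citet[equation (3.5) and Proposition 3.1]{lim-teo}, the function $(1+|h|^{\tau})^{-\beta/\tau}$ has spectral density $S(x)/(2\pi)\geq0$ on $\R$, where
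\begin{equation*}
S(x) = 2\int_0^\infty e^{-u|x|}k(u)\dd u, \qquad k(u) = -\mathrm{Im}\,\big(1+e^{\ii\pi\tau/2}u^{\tau}\big)^{-\beta/\tau}.
\end{equation*}
Thus $f_\theta(\lambda) = \nu^2\Delta^{-1}\sum_{l\in\mathbb{Z}}S((\lambda+2\pi l)/\Delta)$. On $\Theta$, the exponent $\tau$ stays in an interval $[\tau_-,\tau_+]\subset(0,2)$, so $|1+e^{\ii\pi\tau/2}u^{\tau}|\asymp1+u^{\tau}$. Expansion at zero and at infinity gives, uniformly in $\theta$ and $u>0$, and for $0\leq j\leq3$,
\begin{align}
&k(u) = (\beta/\tau)\sin(\pi\tau/2)u^{\tau}+O(u^{2\tau}), &&|\partial^jk(u)|\leq Cu^{\tau_-/2}, \label{eq:small}\\
&\tilde k(u) \equiv u^{\beta}k(u) = \sin(\pi\beta/2)+O(u^{-\tau}), &&|\partial^j\tilde k(u)|\leq C. \label{eq:large}
\end{align}
By \eqref{eq:small}, $|\partial^jS(x)|\leq C|x|^{-1-\tau_-/2}$. So the sum over $l\neq0$ is bounded, together with its derivatives. Also by \eqref{eq:small}, $S(x)\geq cx^{-1-\tau}$ for all $x$ above a constant. One large fixed $l$ then shows that $f_\theta\geq c$.

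For the term $l=0$, choose $a$ with $1-a = \min(1/2,\min_\Theta\beta)$. Put
\begin{equation*}
\chi(u) = \min(u^{a-1},u^{-\beta}), \qquad G(x) = \int_0^\infty e^{-ux}\chi(u)\dd u, \qquad x = \lambda/\Delta\in(0,\pi/\Delta].
\end{equation*}
The function $G$ is decreasing, and $G(\pi/\Delta)\asymp1$. For $y\geq1$, we have $\chi(yu)\leq y^{a-1}\chi(u)$, and hence $G(x)\leq y^aG(yx)$. By \eqref{eq:small}--\eqref{eq:large}, $|\partial^jk(u)|\leq C\chi(u)\log^j(e+u)$. Since $\log(e+u)\leq C\Lambda(\lambda)(1+ux)$,
\begin{equation*}
|\partial^jS(x)|\leq C\Lambda(\lambda)^jG(x/2)\leq C\Lambda(\lambda)^jG(x).
\end{equation*}
Assumption \ref{ass:regular} follows once we show $f_\theta(\lambda)\geq cG(x)$. If $\beta\geq3/2$, then $G\leq C$, and $f_\theta\geq c$ suffices. If $\beta\leq3/2$, then \eqref{eq:large} gives $k(u)\geq c\chi(u)$ for all $u$ above a constant. So $f_\theta(\lambda)\geq cG(x)-C$, which together with $f_\theta\geq c$ gives the claim.

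For identification, $\gamma_0 = \nu^2$, and with $y = h\Delta>1$,
\begin{equation*}
\log(\gamma_h/\gamma_0) = -\beta\log y-(\beta/\tau)\log(1+y^{-\tau}).
\end{equation*}
The behavior as $h\to\infty$ determines first $\beta$ and then $\tau$. The derivative of this expression in $\beta$ diverges as $h \to \infty$, while its derivative in $\tau$ is positive and tends to zero. Hence $v^{\top}\nabla\gamma_h = 0$ for all $h$ forces $v=0$. This proves Assumption \ref{ass:ident}.

Finally, $\gamma_h\sim\nu^2(h\Delta)^{-\beta}$, which settles the case $\beta>1/2$. For $\beta\leq1/2$, write
\begin{equation*}
S(x) = 2x^{\beta-1}\int_0^\infty e^{-u}u^{-\beta}\,\tilde k(u/x)\dd u.
\end{equation*}
By \eqref{eq:large}, the integral tends to $\Gamma(1-\beta)\sin(\pi\beta/2)$ as $x\downarrow0$, and its gradient at $\theta_0$ is bounded. This gives the second relation in Assumption \ref{ass:memory}, with $L_\infty = \nu^2\Delta^{-\beta}$. It also gives $\ell(\lambda) = (1,0,0)^{\top}\log\lambda+O(1)$.
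\end{proof}

\end{document}
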